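# Convergence of Ordered Subsets EM to a Limit Cycle with Poisson Data from Finitely Many Lattice Views

Claude

*Autonomous unpublished manuscript*

Abstract— **We study ordered subsets EM (OS-EM) on noisy projections, where Hudson and Larkin observed a limit cycle and asked whether, and to what, the algorithm converges. We answer both questions for a fixed number $n$ of parallel views along lattice directions, with one view per subset, as the resolution $B$ increases. The activity and the starting image are assumed bounded above and away from zero on the field of view. Counts are Poisson, with mean of order $\lambda$ per ray, and need not be large.**

If $\lambda$ exceeds $B^{-1/(n-1)}$ by any fixed power of $B$ then, with probability tending to one, OS-EM converges to a limit cycle at a geometric rate independent of $B$ and $\lambda$. Each image of the cycle agrees at every pixel with an exact maximum likelihood image, to a relative error of order $N^{-1/2}$ in probability, where $N$ is the expected total count. To leading order the limit is the maximum entropy image for noise free data, multiplied by the ratios of observed to expected counts on the rays through the pixel. For $n\ge3$ the exponent $1/(n-1)$ is sharp.

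Keywords— **EM algorithm, emission tomography, limit cycle, MART, Poisson noise.**

## I. Background

The EM algorithm of Shepp and Vardi [1] computes maximum likelihood (ML) images in emission tomography. Hudson and Larkin [2] accelerated it by applying the update to subsets of the projections in turn. They proved convergence of this method, OS-EM, for balanced subsets and exact data. With noisy data they saw the iterates settle into a cycle of nearly identical images, and they left its existence and description as open questions.

Much later work has modified the algorithm. Browne and De Pierro [3] use decreasing relaxation, and Kereta et al. [4] use variance reduction. Haltmeier, Leitão and Resmerita [5] skip subsets that are already fitted to within the noise. Byrne [6] proposes feeding the limit cycle back as new data. These methods do not establish that the original algorithm has a limit cycle.

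The difficulty is that Poisson noise is not a small perturbation of exact data. If the mean count per ray stays fixed while the resolution increases, each measurement has relative error of order one. A fixed proportion of the rays record nothing, and every pixel on such a ray is set to zero permanently. The iteration then runs on a random subset of the pixels, with inconsistent equations, in a dimension that grows without bound.

The purpose of this paper is to prove that the cycle exists in this regime, to identify it, and to find how few counts suffice. We treat a fixed number of views, one view per subset, and projections that are sums along lattice lines. Section II defines the model. Section III states the results. Section IV relates them to earlier work on MART and proportional fitting, and Section V discusses their scope. The Appendix contains the proofs.

## II. Ordered Subsets EM with Single Views

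Let $X$ be a finite set of pixels $j$. A *view* is a partition of $X$ into *rays* $t$. There are $n\ge2$ views $S_1,\dots,S_n$, numbered in the order of processing, and $T$ is the set of all their rays. For an image $x$ write $x(t)=\sum_{j\in t}x_j$.

The projection weights are $a_{tj}=a_t>0$ for $j\in t$, and zero otherwise. The activity is $f$, with ray sums $p_t=f(t)$. The counts $y_t$ are independent Poisson variables with means $a_tp_t$. Put
$$q_t=y_t/a_t,\qquad \xi_t=y_t/\mathbb Ey_t,\qquad N=\sum_t\mathbb Ey_t ,$$
so that $q_t=\xi_tp_t$.

With the views as subsets, OS-EM is as follows.

1. Choose a positive image $x^0$.
2. For $k=0,1,\dots$, take the view $S_i$ with $i\equiv k+1 \pmod n$.
   - (a) *Project.* Calculate $x^k(t)$ for $t\in S_i$.
   - (b) *Backproject.* Set
$$x^{k+1}_j=x^k_j\,\frac{q_t}{x^k(t)},\qquad j\in t\in S_i. \tag{1}$$

A pixel at zero stays at zero. We say that *breakdown* occurs if $x^k(t)=0<y_t$. An *iteration* is $n$ consecutive steps.

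For $g\in\mathbb R^T$ define the backprojection $(Rg)_j=\sum_{t\ni j}g_t$. Let $V$ be the range of $R$ and $\mathcal Z$ its null space. The elements of $\mathcal Z$ are the consistency conditions, since $\sum_tz_tx(t)=0$ for every image $x$ and every $z\in\mathcal Z$.

The parameter $B$ measures resolution and $\lambda$ measures counts per ray. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ give weight $B^{-1}$ to each ray and $B^{-2}$ to each pixel. For a constant $\kappa\ge1$ we assume:

**(A1)** The number of rays in each view, and of pixels in each ray, lies in $[B/\kappa,\kappa B]$. Rays of different views share at most one pixel.

**(A2)** Every $u\in V$ can be written $u=Rg$ with $\|g\|_1\le\kappa\|u\|_1$.

**(A3)** All $f_j$, all $x^0_j$, and all $c_t:=Ba_t/\lambda$ lie in $[1/\kappa,\kappa]$.

Thus $\mathbb Ey_t$ is of order $\lambda$, and $N$ is of order $\lambda B$.

*Example (lattice views).* Fix pairwise non-parallel primitive vectors $v_1,\dots,v_n\in\mathbb Z^2$ and put $L_i(u)=\det(v_i,u)$. The field of view is the intersection of $n$ strips of equal width,
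$$\Omega=\{u\in\mathbb R^2:|L_i(u)|\le|v_i|\text{ for all }i\}.$$
Let $X=\mathbb Z^2\cap B\Omega$. The rays of view $i$ are the sets $\{j\in X:L_i(j)=s\}$, for integers $|s|\le B|v_i|$. Proposition 1 of the Appendix shows that (A1) and (A2) hold for all large $B$, with $\kappa$ depending only on the directions.

*Notes:*

a. The factors $a_t$ allow for detector efficiency and for attenuation that is constant along a ray, as in PET.

b. Without attenuation, an opposing pair of projections is a single view whose counts are added. Opposing pairs formed the finest subdivision used in [2].

c. The activity enters only through its ray sums. It may have cold regions, provided some image satisfying (A3) has the same ray sums.

## III. Limit Cycles and the Count Threshold

Write $D(a\|b)=\sum[a\log(a/b)-a+b]$, summed over components. The *maximum entropy image* $\bar x$ minimizes $D(x\|x^0)$ among images with $x(t)=p_t$ for all $t$. Let $\bar x^k$ be the iterates (1) for exact data $q=p$.

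**Theorem 1 (Exact projections).** *Under (A1)–(A3) there are $C$ and $\rho<1$, depending only on $n$ and $\kappa$, such that for all $k$*
$$\|\log\bar x^k\|_\infty\le C,\qquad\|\log(\bar x^k/\bar x)\|_\infty\le C\rho^k .$$

For noisy data call a ray *active* if $y_t>0$. Let $T_+$ be the set of active rays, and $X_+$ the set of pixels all of whose rays are active. Define
$$\nu_j=\bar x_j\prod_{t\ni j}\frac{y_t}{\mathbb Ey_t}. \tag{2}$$
The deviance of an image is $G(x)=2D(y\|\mu)$, where $\mu_t=a_tx(t)$. The ML images are the non-negative minimizers of $G$.

**Theorem 2 (Poisson projections).** *Assume (A1)–(A3), let $0<\delta\le1$ and $\gamma>0$, and suppose that*
$$B\lambda^{n-1}\ge B^\delta. \tag{3}$$
*There are $C$ and $\rho<1$ depending only on $n,\kappa,\delta$, and $B_0$ depending also on $\gamma$, such that for $B\ge B_0$ the following hold with probability at least $1-B^{-\gamma}$.*

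1. *Breakdown never occurs. There are images $w^0,w^1,\dots,w^n=w^0$ with support $X_+$ such that the step for view $i$ carries $w^{i-1}$ to $w^i$. For $m\ge1$ and $0\le i<n$, the iterate $x^{mn+i}$ has support $X_+$ and*
$$\max_{j\in X_+}\big|\log(x^{mn+i}_j/w^i_j)\big|\le C\rho^m .$$

2. *For each $i$,*
$$\max_{j\in X_+}\big|\log(w^i_j/\nu_j)\big|\le CB^{-\delta/(2n)} .$$

3. *Every ML image vanishes outside $X_+$. The ML image $\hat x$ that minimizes $D(\cdot\|x^0)$ is positive on $X_+$, and for each $i$*
$$\max_{j\in X_+}\big|\log(w^i_j/\hat x_j)\big|\le\frac{\zeta}{\sqrt N},\qquad G(w^i)\le\zeta^2 ,$$
*where $\zeta\ge0$ is a random variable with $\mathbb E\zeta^2\le C$.*

Condition (3) holds for any fixed $\lambda>0$ once $B$ is large. It also allows $\lambda$ to tend to zero, so that almost all rays are empty. The next result shows that its exponent cannot be improved.

**Theorem 3 (Breakdown).** *Assume (A1) and (A3), with $n\ge3$ and $\kappa$ fixed. Suppose that $N\to\infty$ and $B\lambda^{n-1}\to0$. Then the proportion of counts whose ray has fitted value zero after the first iteration tends to one in probability. With probability tending to one, every later iterate has infinite deviance.*

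Theorem 2 has two further consequences. The first admits a small subset imbalance, such as weak attenuation in SPECT.

**Corollary 2.1.** *There is $\varepsilon>0$, depending only on $n,\kappa,\delta$, such that part 1 of Theorem 2 remains true when the counts and the algorithm both use weights $a_{tj}=a_te^{\omega_{tj}}$ for $j\in t$, with $|\omega_{tj}|\le\varepsilon$.*

The second shows that nothing is lost when pixels are locked at zero.

**Corollary 2.2.** *On the event of Theorem 2, standard EM started from any $x^k$ with $k\ge n$ converges to an ML image.*

## IV. Relationship with MART and Proportional Fitting

When each subset is a partition of the pixels, (1) is also a block form of MART [7] and an instance of iterative proportional fitting. For consistent data its convergence to $\bar x$ is due to Csiszár [8]. For inconsistent data, limit cycles are classical for the additive methods [9], [10], whose steps are affine. Gietl and Reffel [11] establish them for proportional fitting of the two margins of a table. We know of no earlier theorem giving a limit cycle for three or more views with Poisson noise of non-vanishing relative size.

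Carlier [12] obtains a geometric rate independent of dimension for exact margins on a product space. Eckstein and Lakhal [13] treat general linear constraints, assuming that the iterates have uniformly bounded logarithms and that the constraint spaces have a closed sum. Theorem 1 proves the boundedness for tomographic views, and its rate argument then follows the same pattern. The one-sided bound by Jensen's inequality used there is familiar from Sinkhorn's algorithm; see, for example, [14].

Assumption (A2) is a discrete counterpart, uniform in $B$, of the closed range theorems for finitely many projections [15], [16]. The algebraic structure of $\mathcal Z$ for lattice views is studied in [17].

Theorem 2 rests on a change of reference image. Nearly all the noise can be absorbed into the product (2), because the factors contributed by the other views average out along each ray. Thus $\nu$ almost fits the noisy data, although it is far from $\bar x$. We show that the random weight $\nu$ inherits the spectral gap of $\bar x$ and creates no new consistency conditions.

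Transferring a property of a dense weight to a sparse one in this way is in the spirit of Green and Tao [18]. Our spectral estimate uses the trace method [19], and the construction of $\hat x$ uses the dual argument of empirical likelihood [20]. Landa [21] proves related concentration results for the scaling factors of a random matrix with two consistent margins.

## V. Discussion

The results account for two observations in [2] which might seem to conflict: the limit is noisy, yet the images of the cycle are almost the same. At fixed $\lambda$, (2) shows streaks of relative size one along every ray. The cycle is driven only by the failure of the consistency conditions. These span a space of bounded dimension, and each is an average over many rays, so they fail by only $N^{-1/2}$.

That order is attained. The total activity of $w^i$ is $\sum_{t\in S_i}q_t$. These totals are independent for different views, and asymptotically normal with relative standard deviation of order $N^{-1/2}$. The cycle therefore typically does not reduce to a point, although its loss of log-likelihood is bounded in probability.

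The threshold also has a simple meaning. For small $\lambda$, the expected number of surviving pixels on an active ray is of order $B\lambda^{n-1}$. Theorems 2 and 3 say that, up to an arbitrarily small power of $B$, survival is the only obstacle to convergence.

We have not settled the question of [2] for every system. The constants depend on the number of views, which is held fixed, and they are not numerically sharp. Subsets containing several directions, detector blur, and strong attenuation in SPECT are not covered. Nor are projectors that round general angles to bins: these turn the moment conditions into approximate identities, and we expect (A2) to fail for them.

## Appendix

### Proof of convergence of OS-EM with single views and Poisson projections

**Conventions.** Constants $C,c>0$ and $\rho<1$ may change from line to line. They depend only on $n,\kappa$ and, from Part C onwards, $\delta$. Products and square roots of vectors are componentwise. For a vector, $|\cdot|$ is the unweighted Euclidean norm.

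For $g\in\mathbb R^T$, let $g^{(i)}$ be the image equal to $g_t$ on each ray $t\in S_i$. Then $Rg=\sum_ig^{(i)}$, and by (A1) the map $g\mapsto g^{(i)}$ is bounded in each of $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$.

The pixels of a ray $t\in S_i$ lie on distinct rays of each other view. Writing $\operatorname{av}_t$ for the average over $t$, we obtain
$$\operatorname{av}_t\sum_{l\ne i}|g^{(l)}|\le\kappa\|g\|_1,\qquad |g_t|\le\operatorname{av}_t|Rg|+\kappa\|g\|_1. \tag{4}$$
In both bounds the entries of view $i$ may be omitted from $\|g\|_1$. By (4) and Jensen's inequality, the representation $u=Rg$ in (A2) satisfies
$$\|g\|\le C\|u\|\quad\text{in all three norms.} \tag{5}$$

### A. Lattice views

**Proposition 1.** *For fixed directions, the lattice views satisfy (A1) and (A2) for all large $B$, with $\kappa$ independent of $B$.*

*Proof:* The polygon $\Omega$ is circumscribed about the unit disc, and each of the $2n$ bounding lines contains a side of positive length. By convexity, all chords parallel to $v_i$ have length bounded below. This gives (A1).

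For each fixed $B$, (A2) holds with some constant. If no uniform constant exists, there is a sequence $B\to\infty$ with vectors $g$ such that
$$\|g\|_1=\min_{z\in\mathcal Z}\|g-z\|_1=1,\qquad\|Rg\|_1\to0 .$$
Define $(Qg)_t=-\operatorname{av}_t\sum_{l\ne i}g^{(l)}$ for $t\in S_i$. Then $(g-Qg)_t=\operatorname{av}_tRg$, so $\|g-Qg\|_1\to0$ and $\|RQg\|_1\to0$. Also $\|Qg\|_\infty\le C$ by (4). Repeating the argument, $h=Q^2g$ is bounded, with $\|g-h\|_1\to0$ and $\|Rh\|_1\to0$.

Label rays by $(i,s)$, and let $d$ be a common multiple of the numbers $|L_l(v_i)|$, $l\ne i$. The form $L_l$ maps the ray $(i,s)$ bijectively onto the intersection of an interval with a residue class modulo $|L_l(v_i)|$. The class depends only on $s\bmod d$. The endpoints of the interval are Lipschitz in $s$, uniformly in $B$, because $\Omega$ is a polygon.

For distinct $s\equiv s'\pmod d$, the two intersections therefore differ in at most $C|s-s'|$ elements, and each has at least $cB$ elements. Since $Qg$ is bounded,
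$$|h_{(i,s)}-h_{(i,s')}|\le C|s-s'|/B .$$

By the Arzelà–Ascoli theorem, along a subsequence $\|h-z\|_\infty\to0$, where $z_{(i,s)}=H_{i,\,s\bmod d}(s/B)$ and the continuous functions $H_{i,a}$ do not depend on $B$. For $j\equiv b\pmod d$ we have $(Rz)_j=\psi_b(j/B)$, where
$$\psi_b(u)=\sum_iH_{i,\,L_i(b)\bmod d}(L_i(u)).$$
The Riemann sums $\|Rz\|_1$ tend both to zero and to $d^{-2}\sum_b\int_\Omega|\psi_b|$. So every $\psi_b$ vanishes on $\Omega$, and $z\in\mathcal Z$ for every $B$. But $\|g-z\|_1\to0$, a contradiction. ■

### B. Exact projections

*Proof of Theorem 1:* If $w(t)=p_t$ for all $t$, substitution in (1) gives
$$D(w\|\bar x^k)-D(w\|\bar x^{k+1})=D(\bar x^{k+1}\|\bar x^k). \tag{6}$$

*Bounded iterates.* Taking $w=f$ gives $D(f\|\bar x^k)\le CB^2$. For $a\in[1/\kappa,\kappa]$ we have $a\log(a/x)-a+x\ge c|\log x|-C$. Hence $\|\log(\bar x^k/x^0)\|_1\le C$ for all $k$.

Fix $k$. Since $\log(\bar x^k/x^0)\in V$, (A2) gives $\bar x^k=x^0e^{Rg}$ with $\|g\|_1\le C$. Follow this representation through the next $2n$ steps. The step for view $i$ replaces $g_t$, for $t\in S_i$, by
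$$\log p_t-\log\sum_{j\in t}x_j^0\exp\Big(\sum_{l\ne i}g^{(l)}_j\Big). \tag{7}$$
The other entries are unchanged and $\|Rg\|_1$ stays bounded. By the second bound in (4), $\|g\|_1$ stays bounded throughout these steps.

By Jensen's inequality and (4), the value (7) is at most $2\log\kappa+\kappa\|g\|_1$. So from the $n$th of these steps onwards all entries of $g$ are bounded above. In the last $n$ steps, (7) is then bounded below as well. Thus $\|\log\bar x^{k+2n}\|_\infty\le C$. The first $2n$ iterates are bounded because a step at most doubles $\|\log(x/f)\|_\infty$.

*The limit.* By (6), $\bar x^{k+1}-\bar x^k\to0$. Any accumulation point $x'$ therefore fits all the views, and $\log(x'/x^0)\in V$. For any solution $w$ it follows that $D(w\|x^0)=D(w\|x')+D(x'\|x^0)$. Hence $x'=\bar x$.

*The rate.* Write $u^k=\log(\bar x^k/\bar x)=Rg$, with $g$ as in (5). Let $k_i\in(k,k+n]$ be the time at which view $i$ has just been fitted. Since $\bar x$ and $\bar x^{k_i}$ have the same ray sums in view $i$,
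$$\begin{aligned}
cB^2\|u^k\|_2^2&\le\sum_j(\bar x^k_j-\bar x_j)u^k_j=\sum_i\sum_j(\bar x^k_j-\bar x_j^{k_i})g^{(i)}_j\\
&\le CB^2\|u^k\|_2\sum_{m=k}^{k+n-1}\|\bar x^{m+1}-\bar x^m\|_2 .
\end{aligned}$$
For images with bounded logarithms, $B^{-2}D(a\|b)$, $\|a-b\|_2^2$ and $\|\log(a/b)\|_2^2$ are comparable. With (6) this gives
$$D(\bar x\|\bar x^k)\le C\big[D(\bar x\|\bar x^k)-D(\bar x\|\bar x^{k+n})\big],$$
and so $\|u^k\|_2\le C\rho^k$.

Finally, follow the representation $\bar x^k=\bar xe^{Rg}$ through $n$ steps. The new $g_t$ is (7) with $\bar x$ in place of $x^0$, and $\bar x(t)=p_t$. Its absolute value is at most $(n-1)\|g\|_\infty$, so $g$ stays bounded. As $\exp$ and $\log$ are Lipschitz on the relevant ranges, (4) also bounds it by $C\|g\|_1$. After $n$ steps every entry has been replaced, and $\|u^{k+n}\|_\infty\le C\|u^k\|_2$. ■

### C. Estimates for the counts

Assume (3), and put
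$$\theta=\min(\lambda,1),\qquad M=B\theta^{n-1}\in[B^\delta,B],\qquad\eta=B^{-\delta/(2n)} .$$
For a set $J$ of views let $\Xi_J(j)$ be the product of the $\xi_t$ over the rays through $j$ in those views. Let $\Delta=\operatorname{diag}(\sqrt{\xi_t})$.

If $t\in S_i$ and $s\in S_l$, with $i\ne l$, meet at the pixel $j$, define
$$W_{ts}=\frac{\bar x_j}{\sqrt{p_tp_s}},\qquad F_{ts}=\sqrt{\xi_t\xi_s}\,W_{ts}\big(\Xi_J(j)-1\big),$$
where $J$ consists of the views other than $i,l$. All other entries of these symmetric matrices are zero. By Theorem 1, $0\le W_{ts}\le C/B$.

**Lemma 1 (Typical counts).** *Fix $k_0$ and $\gamma$. For large $B$ the following hold with probability at least $1-B^{-\gamma}$.*

- (E1) *For $t\in S_i$, $i\notin J$ and $w\in\{\bar x,\bar x^0,\dots,\bar x^{k_0}\}$, the ratio $\sum_{j\in t}w_j\Xi_J(j)/w(t)$ lies in $[e^{-\eta},e^\eta]$.*
- (E2) *$\sum_t\xi_t\le2|T|$, and each entry of $W(\Delta^2-I)W$ is at most $\eta/B$ in absolute value.*
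- (E3) *The Euclidean operator norm of $F$ is at most $\eta$.*
- (E4) *$q_t\ge1/\kappa$ for every active ray.*

*Proof:* Constants in this proof may also depend on a fixed integer $m$. The $r$th Poisson moment is a polynomial of degree $r$ in the mean, with no constant term. Hence
$$\mathbb E\xi_t^r\le C\theta^{1-r},\qquad1\le r\le2m. \tag{8}$$

*(E1) and (E2).* Consider $B^{-1}\sum_ab_a(Y_a-1)$, with at most $CB$ terms and deterministic $|b_a|\le C$. Suppose the $Y_a\ge0$ are independent, with mean one and $\mathbb EY_a^r\le C(B/M)^{r-1}$. In the $2m$th moment, only products with $r\le m$ distinct indices survive. They contribute at most
$$CB^{-2m}B^r(B/M)^{2m-r}\le CM^{-m}.$$
So the sum exceeds $\eta/2$ in absolute value with probability at most $C(M\eta^2)^{-m}\le CB^{-m\delta/2}$.

The variables $\Xi_J(j)$, $j\in t$, are independent by (A1), and satisfy the moment bound by (8). The same is true of the $\xi_t$. Thus (E1) and (E2) follow from a union bound over $O(B^2)$ such sums, with $m$ large.

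*(E3).* For $n=2$ we have $F=0$. Otherwise let $F'$ be the block of $F$ for views $i,l$, and let $J$ be the set of remaining views. Then
$$\operatorname{tr}(F'F'^{\mathsf T})^m=\sum\prod_{a=1}^{2m}\xi_{t_a}W_{t_at_{a+1}}\big(\Xi_J(j_a)-1\big).$$
The sum is over closed walks $t_1,\dots,t_{2m},t_{2m+1}=t_1$ that start in $S_i$ and alternate between the two views, with $t_a$ meeting $t_{a+1}$ at a pixel $j_a$.

Call position $a$ *free* if none of the $n-1$ rays through $j_a$ other than $t_a$ contains any of $j_1,\dots,j_{a-1}$. Consider the walks with $\varphi$ free positions.

There are at most $CB^{1+\varphi}$ of them. Indeed $t_1$, and each free pixel, can be chosen in at most $CB$ ways. Any other pixel is the intersection of $t_a$ with an earlier ray of a different view, and so can be chosen in at most $2mn$ ways. The pixel $j_a$ determines $t_{a+1}$.

The product $\prod_a\xi_{t_a}\Xi_J(j_a)$ has $2m(n-1)$ factors and involves at least $(n-1)\varphi$ distinct rays. By (8), it and each of its subproducts have expectation at most $C\theta^{-(n-1)(2m-\varphi)}$. Including the factors $W\le C/B$, these walks contribute at most $CBM^{-(2m-\varphi)}$ to the expected trace.

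Now suppose that a walk has nonzero expectation and that $a$ is free. Some ray through $j_a$, in a view of $J$, must contain a pixel $j_b$ with $b>a$. Otherwise $\Xi_J(j_a)-1$, which has mean zero, would be independent of all the other factors.

Position $b$ is not free. Moreover $b$ and the view determine $a$, as the first position on that ray. So $\varphi\le(n-2)(2m-\varphi)$, that is, $2m-\varphi\ge2m/(n-1)$. Therefore
$$\mathbb E\|F'\|^{2m}\le CBM^{-2m/(n-1)},\qquad\Pr(\|F'\|>\eta/n^2)\le CB^{1-m\delta/n}.$$
Take $m$ large and sum over the blocks.

*(E4).* If $\lambda\le B$, an active ray has $q_t\ge1/a_t\ge1/\kappa$. If $\lambda>B$, then $\Pr(\xi_t<1/2)\le e^{-cB}$, and $\xi_t\ge1/2$ gives $q_t\ge cB$. ■

Parts D–F take place on this event, with $B$ large. The constants in Parts D and E up to Lemma 3 do not depend on $k_0$, which is chosen afterwards.

### D. The linearized iteration

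By (E1),
$$e^{-\eta}q_t\le\nu(t)\le e^\eta q_t. \tag{9}$$
In particular every active ray meets $X_+$. Let $V_+$ be the space of restrictions to $X_+$ of elements of $V$, and put
$$\|u\|_\nu^2=B^{-2}\sum_j\nu_ju_j^2,\qquad\|g\|_q^2=B^{-2}\sum_tq_tg_t^2 .$$

**Lemma 2 (No new consistency conditions).** *If $g\in\mathbb R^{T_+}$ and $Rg=0$ on $X_+$, then $g$ is the restriction of an element of $\mathcal Z$. Every $u\in V_+$ equals $Rg$ on $X_+$ for some $g$ with $\|g\|_q\le C\|u\|_\nu$.*

*Proof:* For $h=\sqrt p\,g$ we have $h^{\mathsf T}(I+W)h=\sum_j\bar x_j(Rg)_j^2$. So $I+W$ has null space $\sqrt p\,\mathcal Z$, and by (5) its other eigenvalues are at least $c$.

On $T_+$ define $\Gamma_{ts}=\nu(t\cap s)/\sqrt{q_tq_s}$. For $v=\sqrt q\,g$ we have $v^{\mathsf T}\Gamma v=\sum_j\nu_j(Rg)_j^2$. Thus $\Gamma$ is positive semidefinite and vanishes on $\sqrt q\,\mathcal Z$. Both assertions follow if we prove that $|v|\le C|\Gamma v|$ for $v\perp\sqrt q\,\mathcal Z$.

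Extend vectors on $T_+$ by zero. The off-diagonal part of $\Gamma$ is $\Delta W\Delta+F$. By (9) and (E3), $\Gamma$ differs from $I+\Delta W\Delta$ on $\mathbb R^{T_+}$ by at most $3\eta$ in norm. Put
$$e=(I+\Delta W\Delta)v,\qquad h=-W\Delta v,\qquad\sigma=|\Gamma v|+\eta|v| .$$
Then $|e|\le3\sigma$ and $v=e+\Delta h$. Substituting this into the definition of $h$ gives
$$(I+W)h=-W\Delta e+W(\Delta^2-I)W\Delta v .$$
By (E2) and Cauchy–Schwarz, $\sum_t|(\Delta v')_t|\le C\sqrt B\,|v'|$ for any $v'$. The entrywise bounds on $W$ and $W(\Delta^2-I)W$ now give
$$\|(I+W)h\|_\infty\le C\sigma/\sqrt B .$$

Let $h_0$ be the orthogonal projection of $h$ on $\sqrt p\,\mathcal Z$. The spectral gap of $I+W$ gives $|h-h_0|\le C\sigma$. Since
$$h-h_0=(I+W)h-W(h-h_0),$$
we obtain $\|h-h_0\|_\infty\le C\sigma/\sqrt B$. By (E2), $|v-\Delta h_0|\le|e|+|\Delta(h-h_0)|\le C\sigma$.

But $\Delta h_0\in\sqrt q\,\mathcal Z$ is orthogonal to $v$. Hence $|v|\le C|\Gamma v|+C\eta|v|$, and the last term is absorbed for large $B$. ■

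Let $E_i$ replace a function on $X_+$ by its $\nu$-weighted average along each ray of view $i$. It is an orthogonal projection for $\|\cdot\|_\nu$, with range in $V_+$. Put $U=(I-E_n)\cdots(I-E_1)$.

**Proposition 2.** *There is an integer $r$, depending only on $n,\kappa,\delta$, such that $\|U^ru\|_\infty\le\frac14\|u\|_\infty$ for all $u\in V_+$.*

*Proof:* We first show contraction in $\|\cdot\|_\nu$. Write $u=Rg$ as in Lemma 2. By (9),
$$\|u\|_\nu^2=\sum_i\langle g^{(i)},E_iu\rangle_\nu\le C\|u\|_\nu\max_i\|E_iu\|_\nu .$$
Put $u_0=u$, $u_i=(I-E_i)u_{i-1}$ and $b_i=\|E_iu_{i-1}\|_\nu$. Then $\|E_iu\|_\nu\le b_1+\dots+b_i$, while $\sum b_i^2=\|u\|_\nu^2-\|Uu\|_\nu^2$. It follows that
$$\|Uu\|_\nu\le\rho\|u\|_\nu. \tag{10}$$

Next we show that, for $m=\lceil4n/\delta\rceil$,
$$\|U^mu\|_\infty\le C\|u\|_\nu. \tag{11}$$
The operator $I-E_i$ replaces $g^{(i)}$ by $-\sum_{l\ne i}P_{il}g^{(l)}$. Here $P_{il}$ is the stochastic matrix with entries $\nu(t\cap s)/\nu(t)$, for active $t\in S_i$ and $s\in S_l$.

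After $m$ iterations, each component is a signed sum of boundedly many products of these matrices, applied to components of the original $g$. Each iteration increases the least length of such a product by at least one. The lengths therefore lie between $m$ and $nm$.

Split each matrix as $P=P'+P''$, where
$$P'_{ts}=\frac{\xi_t\xi_s\,\bar x(t\cap s)}{\nu(t)},\qquad P''_{ts}=\frac{\sqrt{q_tq_s}\,F_{ts}}{\nu(t)} .$$
By (9), $0\le P'_{ts}\le C\xi_s/B$. From (E2), (E3) and (E4) respectively,
$$\|P'g\|_\infty\le C\|g\|_q,\qquad\|P''g\|_q\le2\eta\|g\|_q,\qquad\|g\|_\infty\le CB\|g\|_q$$
for vectors on the active rays. For a product of length $k$, write
$$P_1\cdots P_k=\sum_{a=1}^kP_1\cdots P_{a-1}P'_aP''_{a+1}\cdots P''_k+P''_1\cdots P''_k .$$
Stochastic matrices do not increase $\|\cdot\|_\infty$, so each term of the sum is bounded from $\|\cdot\|_q$ to $\|\cdot\|_\infty$. The last term has norm at most $CB(2\eta)^m\le C$. This proves (11).

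Finally $\|u\|_\nu\le C\|u\|_\infty$ by (9) and (E2). So (10) and (11) give $\|U^{m+k}u\|_\infty\le C\rho^k\|u\|_\infty$, and we take $k$ large. ■

### E. The limit cycle

For functions $\alpha=(\alpha_1,\dots,\alpha_n)$ on $X_+$, define maps of $V_+$ into itself by
$$\Phi_i^\alpha(u)=u-\log E_ie^{u+\alpha_i},\qquad\Phi^\alpha=\Phi_n^\alpha\circ\dots\circ\Phi_1^\alpha .$$
Unmarked norms below are supremum norms.

**Lemma 3 (Local contraction).** *There are $\varepsilon_0,\varepsilon_1>0$, depending only on $n,\kappa,\delta$, with the following properties. For $\|\alpha\|\le\varepsilon_1$ there is a cycle $u^{\alpha,0},\dots,u^{\alpha,n}=u^{\alpha,0}$ with $\Phi_i^\alpha(u^{\alpha,i-1})=u^{\alpha,i}$. Every orbit starting in $\{u\in V_+:\|u\|\le\varepsilon_0\}$ is within $C\rho^k$ of the corresponding point of this cycle after $k$ steps. Also $u^{0,i}=0$, and for $\|\alpha\|,\|\alpha'\|\le\varepsilon_1$,*
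$$\|u^{\alpha,i}-u^{\alpha',i}\|\le C\|\alpha-\alpha'\|. \tag{12}$$

*Proof:* We have $\Phi_i^0(0)=0$ and
$$\|\Phi_i^\alpha(u)-\Phi_i^{\alpha'}(u')\|\le2\|u-u'\|+\|\alpha-\alpha'\| .$$
So any composition of at most $nr$ steps is Lipschitz in each of $u$ and $\alpha$, with constant $L=2^{nr}$.

The derivative of $\Phi_i^\alpha$ at $u$ is $I-\tilde E_i$, where $\tilde E_i$ averages with the weights $\nu e^{u+\alpha_i}$. It differs from $I-E_i$ by at most $e^{2\|u+\alpha_i\|}-1$ in operator norm. By Proposition 2 and the chain rule, we can choose $\varepsilon_0$ so that $\Psi^\alpha=(\Phi^\alpha)^r$ has derivative of norm at most $1/2$ on $V_+$ whenever $\|u\|,\|\alpha\|\le\varepsilon_0$.

Take $\varepsilon_1=\varepsilon_0/(4L^2)$. Then $\|\Psi^\alpha(0)\|\le\varepsilon_0/2$, so $\Psi^\alpha$ is a contraction of the ball of radius $\varepsilon_0$. Its fixed point $u^{\alpha,0}$ is $2L$-Lipschitz in $\alpha$ and vanishes at $\alpha=0$.

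The point $\Phi^\alpha(u^{\alpha,0})$ is also fixed by $\Psi^\alpha$, and has norm at most $L(2L+1)\varepsilon_1\le\varepsilon_0$. By uniqueness it equals $u^{\alpha,0}$. This gives the cycle, and the Lipschitz bound extends the conclusions to the intermediate steps. ■

*Proof of Theorem 2, parts 1 and 2:* By Theorem 1, choose a positive multiple $k_0$ of $n$, independent of $B$, with $\|\log(\bar x^{k_0}/\bar x)\|\le\varepsilon_0/2$. Apply Lemma 1 with this $k_0$.

Let $J_k$ be the set of views used in the first $k$ steps. Define $\tilde x^0=x^0$. If step $k+1$ uses view $i$, put $J=J_k\setminus\{i\}$ and
$$\tilde x^{k+1}_j=\tilde x^k_j\,\frac{p_t}{\sum_{j'\in t}\Xi_J(j')\tilde x^k_{j'}},\qquad j\in t\in S_i. \tag{13}$$
Let $e_k=\|\log(\tilde x^k/\bar x^k)\|$. For $k<k_0$, (E1) shows inductively that the denominator is within a factor $e^{e_k+\eta}$ of $\bar x^k(t)$. So it is positive, and
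$$e_{k+1}\le2e_k+\eta. \tag{14}$$

We claim that $x^k=\Xi_{J_k}\tilde x^k$ for $k\le k_0$. On an inactive ray of the current view, both sides become zero. On an active ray $x^k$ is a positive multiple of $\Xi_J\tilde x^k$, and the multiple cancels in (1), leaving $\xi_t\Xi_J\tilde x^{k+1}$. This proves the claim, and shows that there is no breakdown up to time $k_0$.

For $n\le k\le k_0$ we thus have $x^k=\nu e^{u^k}$, where $u^k=\log(\tilde x^k/\bar x)$ is bounded and restricts to an element of $V_+$. By (14),
$$\|u^{k_0}\|\le\varepsilon_0/2+2^{k_0}\eta\le\varepsilon_0 .$$

Images of the form $\nu e^u$ have positive sums on all active rays, by (9). In the coordinate $u$, step (1) is exactly $\Phi_i^\alpha$, with
$$\alpha_i(j)=\log\big(\nu(t)/q_t\big),\qquad j\in t\in S_i. \tag{15}$$
By (9), $\|\alpha\|\le\eta$. Lemma 3 gives part 1 with $w^i=\nu\exp(u^{\alpha,i})$. Taking $\alpha'=0$ in (12) gives part 2. ■

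*Proof of Corollary 2.1:* Take $\varepsilon\le1$. Move a constant on each ray from $\omega_{tj}$ into $a_t$, so that $\mathbb Ey_t=a_tp_t$ again. Then $|\omega_{tj}|\le2\varepsilon$, and (A3) holds with $3\kappa$ in place of $\kappa$.

The OS-EM step is now (1) with denominator $\sum_{j\in t}e^{\omega_{tj}}x^k_j$. Insert the same factors in (13). This adds $2\varepsilon$ to the right side of (14), and adds $\omega_{tj}$ to (15). The proof above applies once $2^{k_0}(\eta+2\varepsilon)\le\varepsilon_0/2$ and $\eta+2\varepsilon\le\varepsilon_1$. ■

### F. Comparison with maximum likelihood

*Proof of Theorem 2, part 3:* Measure the inconsistency of the data by
$$\beta=B^{-2}\max\Big\{\sum_tq_tz_t:\ z\in\mathcal Z,\ \|z\|_\infty\le1\Big\}.$$

*Size of $\beta$.* For $z\in\mathcal Z$ put $h=\sqrt p\,z$, so that $Wh=-h$ and $|h|\le CB\|z\|_\infty$. Since $\sum p_tz_t=0$,
$$\sum_tq_tz_t=\sum_t(\xi_t-1)\sqrt{p_t}\,h_t. \tag{16}$$
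For a fixed unit vector $h$, the right side has mean zero and variance at most $CB/\lambda$. Also $\dim\mathcal Z\le\operatorname{tr}W^2\le C$. Summing over an orthonormal basis of $\sqrt p\,\mathcal Z$ gives the unconditional bound
$$\mathbb E\beta^2\le C/(\lambda B)\le C/N .$$

Since $W\sqrt p=(n-1)\sqrt p$, the sum (16) equals $-(n-1)^{-1}\sqrt p^{\,\mathsf T}W(\Delta^2-I)Wh$. So (E2) gives $\beta\le C\eta$. Similarly,
$$\sum_tq_tz_t^2=|h|^2+h^{\mathsf T}W(\Delta^2-I)Wh\ge\tfrac12|h|^2\ge cB^2\|z\|_\infty^2. \tag{17}$$
The last inequality uses $\|h\|_\infty=\|Wh\|_\infty\le C|h|/\sqrt B$.

*Corrected data.* Let $z$ maximize
$$\ell(z)=\sum_tc_tq_t\log(1+z_t/c_t)$$
over $z\in\mathcal Z$ with $\|z\|_\infty\le1/(2\kappa)$. We have $\log(1+s)\le s-s^2/3$ for $|s|\le1/2$. With (17),
$$0\le\ell(z)\le B^2\big(\beta\|z\|_\infty-c\|z\|_\infty^2\big).$$
Hence $\|z\|_\infty\le C\beta$, and the maximum is interior. Stationarity says that the vector $\hat q_t=q_t/(1+z_t/c_t)$ is orthogonal to $\mathcal Z$. The difference of the indicators of two views lies in $\mathcal Z$, so $\hat q$ has the same total in every view.

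Define $\alpha'$ by (15) with $\hat q$ in place of $q$. Then $\|\alpha'-\alpha\|\le C\beta\le C\eta$. By Lemma 3, the images $\hat w^i=\nu\exp(u^{\alpha',i})$ form a cycle of OS-EM for the data $\hat q$.

*This cycle is a point.* For active $t\in S_i$ put $g_t=\log(\hat q_t/\hat w^{i-1}(t))$. Periodicity gives $Rg=0$ on $X_+$. By Lemma 2 and orthogonality, $\sum_{t\in T_+}\hat q_tg_t=0$.

All the images $\hat w^i$ have the same total as each view of $\hat q$. So the contribution of view $i$ to this sum is the divergence of $\hat q$ from the ray sums of $\hat w^{i-1}$ in that view, which is non-negative. Each contribution must vanish, and $g=0$.

The cycle is therefore a single image $\hat x$, positive on $X_+$, with $\hat x(t)=\hat q_t$ for all $t$. By (12),
$$\max_{j\in X_+}|\log(w^i_j/\hat x_j)|\le C\beta. \tag{18}$$

*Optimality.* The log-likelihood $\sum_t[y_t\log x(t)-a_tx(t)]$ is concave. Using $Rz=0$, its derivative in $x_j$ at $\hat x$ is
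$$\frac\lambda B\Big[\sum_{t\ni j,\ t\in T_+}z_t-\sum_{t\ni j,\ t\notin T_+}c_t\Big]=-\frac\lambda B\sum_{t\ni j,\ t\notin T_+}(c_t+z_t).$$
This is zero on $X_+$ and negative elsewhere. So $\hat x$ is an ML image, and every ML image $x$ vanishes outside $X_+$.

By strict concavity of the logarithm, every such $x$ has the same ray sums as $\hat x$. Since $\log(\hat x/x^0)\in V_+$, it follows that
$$D(x\|x^0)=D(x\|\hat x)+D(\hat x\|x^0).$$
Thus $\hat x$ is the ML image named in the theorem.

*Deviance.* By (18), $|\log(w^i(t)/q_t)|\le C\beta$ on active rays, while $w^i(t)=0$ on the others. Hence, by (E2),
$$G(w^i)\le C\beta^2\sum_ty_t\le CN\beta^2 .$$
Take $\zeta=C\sqrt N\beta$ with $C$ sufficiently large. ■

*Proof of Corollary 2.2:* Standard EM from a positive image converges to a maximizer of the likelihood, provided every pixel has a positive weight and every ray with a positive count contains a pixel of positive weight [22]. Started from $x^k$, EM acts on the system restricted to $X_+$, which satisfies these conditions by (9). By part 3, the maximum for the restricted system is the global maximum. ■

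### G. Below the threshold

*Proof of Theorem 3:* After the first iteration every iterate vanishes outside $X_+$. A ray $t$ can meet $X_+$ only if it contains a pixel whose other $n-1$ rays are all active. This event is independent of $y_t$. Since $\Pr(y_s>0)\le C\lambda$ for every ray $s$, its probability is at most $CB\lambda^{n-1}$.

The expected number of counts on rays meeting $X_+$ is therefore at most $CB\lambda^{n-1}N=o(N)$. The total count, divided by $N$, tends to one in probability. Markov's inequality gives the first assertion. A positive count with fitted value zero makes the deviance infinite, which gives the second. ■
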